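# Minimax Risk of First-Order Differential Equation-Constrained Regression Under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential equation used in regression is rarely exact, and one would like to know how much an inexact equation is worth. We consider a scalar regression function of any number of covariates that satisfies a first-order ordinary or partial differential equation, linear or nonlinear, up to a pointwise tolerance. The errors are Gaussian with known variance $\sigma^2$, and squared error is averaged over $n$ fixed design points. Let $N$ count, at the noise level, the disjointly supported perturbations that can be switched on and off independently within the tolerance. We prove that the minimax risk is at most $C\sigma^2N\log^2(2+N)/n$, and at least $\sigma^2N/(13n)$ when the model is connected. The constant $C$ does not depend on the equation, the dimension or the design, and the factor $\log^2(2+N)$ cannot be improved in general. The estimator attaining this bound is not explicit. For bounded functions we also construct a kernel-type estimator and a confidence band from the extremal solutions of the constraint. In connected models both are optimal up to logarithmic factors and a term of order $\sigma^2/n$.

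**Keywords:** Nonparametric regression; Model misspecification; Differential equations; Minimax risk; Lattices.

## 1. Introduction

Mechanistic models are approximations. A regression method that relies on one gains precision when the model is nearly right and acquires bias when it is not. The balance depends on the equation, the size of its error and the design.

Ding and Wu [7] built differential equations into the local polynomial regression of Fan and Gijbels [11]. Ge and Braun [12] studied this approach when the exponential growth equation is misspecified, using bias expansions and simulation, and named more general classes of equations as the next step. Their sequel [13] treats a correctly specified nonlinear equation in one covariate. These papers compare particular estimators. They do not determine the best accuracy that a misspecified equation allows.

The available optimality theory is mostly linear. Goldenshluger and Nemirovski [15] considered linear differential inequalities in one variable. Gogolashvili [14] found minimax rates for linear laws that share an eigenbasis with a kernel. Doumèche [9] found them for classes of elliptic and hyperbolic equations with constant coefficients, and obtained only a lower bound for variable coefficients and for certain nonlinear equations. These two papers impose a separate smoothness condition and bound the residual in $L^2$, so their setting neither contains ours nor is contained in it. For nonlinear ordinary equations, the general entropy bound of Zhu and Mirzaei [20] has constants that deteriorate with the Lipschitz constant and the horizon.

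Our aim is a single answer for all first-order equations with a scalar response and a pointwise tolerance. The standard way to prove a lower bound is to exhibit disjoint bumps and apply Assouad's method [1]. We prove a converse: if a first-order constraint leaves room for only $N$ such bumps, then it can be estimated as accurately as a model with $CN\log^2(2+N)$ parameters. No smoothness, convexity or stability of the equation is needed, and the squared logarithm is sharp.

The only property used is that the model is closed under pointwise maxima and minima. The results therefore also cover isotonic regression on every partial order and Lipschitz regression on every metric space. Related results are the hardest-rectangle theorem of Donoho, Liu and MacGibbon [8], which requires orthosymmetry and quadratic convexity, and Neykov's [18] characterization by local entropy, which concerns convex sets. Isotonic rates on grids were obtained in [6, 16].

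The proofs borrow several devices. We let the posterior evolve in continuous time, as in Eldan's stochastic localization [10]. We take maxima of minima of random elements, as in the tribes function of Ben-Or and Linial [2] and Talagrand's random monotone sets [19]. The passage from many weakly correlated directions to many disjoint supports is analogous to the higher-order Cheeger inequalities [17]. Lemma 4 is a real-valued form of the sampling argument for unique coverage [5]. The band is related to Dümbgen's multiscale bands [21] and to the block estimators in [6].

Sections 2 and 3 define the model and the number $N$. Section 4 constructs the explicit estimator, and Section 5 states the theorems. Section 6 applies them to three misspecified equations, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2. Differential Equation-constrained Regression Model

Let $\Omega$ be an open subset of $\mathbb R^d$ or a torus, and fix design points $x_1,\dots,x_n\in\Omega$. We observe

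$$
y_i=g(x_i)+\varepsilon_i,\qquad\text{where } (x,g(x),\nabla g(x))\in\mathcal C\ \text{ for almost every }x. \tag{1}
$$

Here $g$ is real-valued and locally Lipschitz, with no bound on its Lipschitz constant. The set $\mathcal C$ is an arbitrary known subset of $\Omega\times\mathbb R\times\mathbb R^d$. The errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma$ known. A random design is handled by conditioning.

An equation $\mathcal E(x,g,\nabla g)=0$ that is misspecified by at most $\delta$ corresponds to $\mathcal C=\{\|\mathcal E\|\le\delta\}$. One-sided errors, variable tolerances and bounds on $g$ are also allowed. For instance, the functions $e^{x-cx^2}$ simulated in [12] satisfy $|g'-g|\le 2ce$ on $[0,1]$.

Let $\Theta\subset\mathbb R^n$ be the closure of the set of vectors $\theta=(g(x_i))_{i\le n}$ allowed by (1). We assume that it is nonempty. For $S\subset\mathbb R^n$, the minimax risk is

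$$
R(S)=\inf_{\hat\theta}\ \sup_{\theta\in S}\ \frac1n\,\mathrm E_\theta\|\hat\theta-\theta\|^2,
$$

where $\|\cdot\|$ is the Euclidean norm. By Fatou's lemma, taking the closure does not change this risk.

Write $\vee$ and $\wedge$ for pointwise maximum and minimum. At almost every point, the value and gradient of $u\vee v$ coincide with those of $u$ or with those of $v$. The same holds for $u\wedge v$. Hence $\Theta$ is a *lattice*:

$$
u,v\in\Theta\quad\Longrightarrow\quad u\vee v\in\Theta,\quad u\wedge v\in\Theta .
$$

Inequalities between vectors are coordinatewise, and $[u,v]=\{\theta:u\le\theta\le v\}$.

## 3. The Number of Local Parameters

A *bump system* in $S\subset\mathbb R^n$ consists of a base $u$ and vectors $b_1,\dots,b_k\ge0$ with disjoint supports such that

$$
u+\sum_{a\in A}b_a\in S\qquad\text{for every }A\subset\{1,\dots,k\}.
$$

We define the *number of local parameters* of $S$ by

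$$
N(S)=\sup\ \sum_{a=1}^k\min\left\{1,\frac{\|b_a\|^2}{\sigma^2}\right\}, \tag{2}
$$

with the supremum taken over all bump systems in $S$. A bump at or above the noise level counts as one parameter, and a smaller bump counts as a fraction. Clearly $N(S)\le n$.

For an exact equation $g'=F(x,g)$ with $F$ Lipschitz, distinct solutions do not cross, so $N=1$. A positive tolerance lets solutions separate and meet again, which can create further parameters.

For general sets, $N$ does not control the risk. A generic subspace of dimension $n/2$ contains no two nonzero vectors with disjoint supports. It has $N=1$, although its minimax risk is $\sigma^2/2$.

## 4. Differential Equation-constrained Regression Estimation

Suppose in this section that $\Theta\subset[-B,B]^n$. Put $\eta=\sigma/n$. A *node* is a pair $z=(i,t)$, where $i\le n$ and $t$ is a multiple of $\eta$ in $[-B-\eta,B+\eta]$. The number of nodes is $m\le n(2Bn/\sigma+3)$.

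Let $\underline g_z$ be the least element of $\{\theta\in\Theta:\theta_i\ge t\}$, and let $\overline g_z$ be the greatest element of $\{\theta\in\Theta:\theta_i\le t\}$. These sets are compact lattices, so each *extremal solution* exists whenever its set is nonempty. We use only those that exist.

Each pair of nodes defines a vector of kernel weights

$$
k_{zw}=(\underline g_z-\overline g_w)_+ .
$$

Given $\alpha\in(0,1)$, put $\tau=\sigma\sqrt{2\log(2m^2/\alpha)}$ and

$$
\begin{aligned}
\hat U_i&=\max\left\{t:\ z=(i,t),\ \langle k_{zw},y-\underline g_z\rangle\ge-\tau\|k_{zw}\|\text{ for all }w\right\}+\eta,\\
\hat L_i&=\min\left\{t:\ w=(i,t),\ \langle k_{zw},y-\overline g_w\rangle\le\tau\|k_{zw}\|\text{ for all }z\right\}-\eta .
\end{aligned} \tag{3}
$$

The lowest node always qualifies in the first line and the highest in the second, because their kernels vanish. The point estimator $\hat g$ is $(\hat L+\hat U)/2$, truncated to $[-B,B]^n$. Once the extremal solutions are available, (3) takes $O(m^2n)$ arithmetic operations.

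To see the link with local regression, take $|g'-\lambda g|\le\delta$ with $\lambda\neq0$, and ignore the bound $B$. For $z=(i,t)$, $w=(i,s)$ and $\xi_j=x_j-x_i$,

$$
(k_{zw})_j=e^{\lambda\xi_j}K(\xi_j),\qquad K(\xi)=\left(t-s-\frac{2\delta}{|\lambda|}\,|1-e^{-\lambda\xi}|\right)_+ .
$$

With allowances for bias and noise, (3) then compares $t$ with

$$
\frac{\sum_j y_je^{\lambda\xi_j}K(\xi_j)}{\sum_je^{2\lambda\xi_j}K(\xi_j)} .
$$

This is the infinite-degree limit of the $\mathrm{DE}_k$ estimator in [12], with the kernel supplied by the constraint. Our construction also lets $z$ and $w$ lie over different design points, and the proof of Theorem 4 relies on this.

## 5. Finite-Sample Properties

We refer to the following assumptions.

(I) $\Theta$ is a nonempty closed lattice in $\mathbb R^n$, and $y\sim\mathcal N(\theta,\sigma^2I)$ with $\theta\in\Theta$.

(II) $\Theta$ is connected.

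(III) $\Theta\subset[-B,B]^n$, where $B\ge\sigma$.

Model (1) always satisfies (I). Assumption (II) holds when the model is convex. It also holds when $\Theta$ contains a continuous curve $(\phi_s)$ such that every $\theta\in\Theta$ lies between two points of the curve, since $\theta\vee\phi_s$ then joins $\theta$ to the curve. This covers $|g'-F(x,g)|\le\delta$ for every Lipschitz $F$, with the exact solutions as the curve.

Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 5.1 Minimax Risk

**Theorem 1 (Minimax Risk).** *Let $N=N(\Theta)$. Under (I),*

$$
R(\Theta)\le C\,\frac{\sigma^2}{n}\,N\log^2(2+N).
$$

*Under (I) and (II),*

$$
R(\Theta)\ge\frac1{13}\,\frac{\sigma^2}{n}\,N .
$$

The logarithm involves $N$ and not $n$. Thus a sequence of connected models has risk $O(\sigma^2/n)$ if and only if $N$ stays bounded, however the equations, dimensions and designs vary.

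**Theorem 2 (Sharpness).** *There is a sequence of convex models of the form (1) for which $N\to\infty$ and*

$$
R(\Theta)\ge c\,\frac{\sigma^2}{n}\,N\log^2(2+N).
$$

*The equation can be taken to be $\nabla g=0$. One may use either a constant tolerance in the $\ell_1$ norm with $d$ growing, or a tolerance depending on $x$ on domains in $\mathbb R^3$.*

The amount of misspecification need not be known.

**Theorem 3 (Unknown Tolerance).** *Let $(\Theta_\delta)$ be an increasing family of sets satisfying (I), and let $N_\delta=N(\Theta_\delta)$. There is one estimator $\tilde\theta$ such that, for every $\delta$,*

$$
\sup_{\theta\in\Theta_\delta}\frac1n\mathrm E_\theta\|\tilde\theta-\theta\|^2\le C\,\frac{\sigma^2}{n}\left\{1+N_\delta\log^2(2+N_\delta)\right\}.
$$

### 5.2 Performance of the Local Estimator

**Theorem 4 (Confidence Band and Local Optimality).** *Assume (I) and (III). For each $\theta\in\Theta$ there are nonrandom $L,U\in\Theta$ with $L\le\theta\le U$ such that*

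$$
\mathrm P_\theta\left(L-\eta\le\hat L\le\theta\le\hat U\le U+\eta\right)\ge1-\alpha
$$

*and*

$$
\|U-L\|\le4\sigma+4\tau(1+\log n)^2\sqrt{N(\Theta\cap[L,U])}. \tag{4}
$$

*If (II) also holds and $\alpha=\sigma^2/(2nB^2)$, then*

$$
\frac1n\mathrm E_\theta\|\hat g-\theta\|^2\le C\left\{\frac{\sigma^2}{n}+\log^5\!\left(\frac{2nB}{\sigma}\right)R(\Theta\cap[L,U])\right\}. \tag{5}
$$

Since $R(\Theta\cap[L,U])\le R(\Theta)$, the estimator is nearly minimax. Inequality (5) says more, because its benchmark is an estimator that has been told in advance that $L\le\theta\le U$.

## 6. Comparison of Misspecified Models

We illustrate the calculation of $N$ with two covariates $(s,x)$ on the unit torus.

**Proposition 5.** *Let $\sigma=1$, impose $|g|\le1$, and draw the design independently and uniformly. With probability tending to one, $N$ has the orders shown in Table 1. In the first row, $\lambda\in\mathbb R^2$ is fixed and the constants may depend on it.*

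| Equation | Constraint | $N$ | Minimax risk, within a factor $C\log^2n$ |
|---|---|---|---|
| Exponential growth | $\lVert\nabla g-\lambda g\rVert\le1$ | $n^{1/2}$ | $n^{-1/2}$ |
| Linear transport | $\lvert\partial_sg+\partial_xg\rvert\le1$ | $n$ | $1$ |
| Burgers | $\lvert\partial_sg+g\,\partial_xg\rvert\le1$ | $n^{3/5}$ | $n^{-2/5}$ |

*Table 1. Numbers of local parameters, and the risks given by Theorem 1.*

Each of the last two constraints controls a single directional derivative. The linear one does not permit consistent estimation. The nonlinear one, whose model is not convex, gives a polynomial rate without any further smoothness bound.

## 7. Discussion

For a connected first-order model, the value of a misspecified equation is determined by the number of local parameters that it leaves free, up to a squared logarithm of that number. Finding a rate therefore reduces to a deterministic question about approximate solutions.

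Several limitations remain. The estimators in Theorems 1 and 3 come from the minimax theorem and are not explicit. The estimator of Section 4 needs the tolerance and the extremal solutions, and we do not claim that the exponent 5 in (5) is optimal. Theorem 2 makes no statement about one or two covariates. Our loss is measured at the design points. Finally, vector-valued responses, higher-order equations and integral bounds on the residual do not in general give lattices, and are not covered.

## Appendix

### Proof of Theorems

By rescaling we take $\sigma=1$, except in the proof of Theorem 2. We use repeatedly that $-\Theta$ is a lattice with $N(-\Theta)=N(\Theta)$.

**Lemma 1.** *Let $v^1,\dots,v^M\in\Theta$, with $M\ge2$. Let $u$ be their coordinatewise second largest value, and let $b_a=(v^a-u)_+$. Then $(u;b_1,\dots,b_M)$ is a bump system in $\Theta$.*

*Proof.* We have $u=\bigvee_{a<a'}(v^a\wedge v^{a'})\in\Theta$. At each coordinate at most one $v^a$ exceeds $u$, so the supports are disjoint. Also $u+\sum_{a\in A}b_a=u\vee\bigvee_{a\in A}v^a\in\Theta$. ∎

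#### A.1 Proof of Theorem 1: Lower Bound

Take a bump system in $\Theta$, and suppose that $\|b_a\|>1$. The continuous map $\theta\mapsto u\vee(\theta\wedge(u+b_a))$ sends $\Theta$ into itself, and its image contains $u$ and $u+b_a$. By (II), the image contains a point $u+b_a'$ with $0\le b_a'\le b_a$ and $\|b'_a\|=1$.

Taking maxima shows that replacing each such $b_a$ by $b_a'$ gives another bump system. Hence, under (II), the supremum in (2) may be restricted to bumps of norm at most one.

Switch these bumps on independently with probability $1/2$. The switches remain independent given $y$, so the Bayes risk is a sum of two-point Bayes risks. The term for $b_a$ is at least

$$
\tfrac14\|b_a\|^2\,\mathrm P\{\mathcal N(0,1)>1/2\}\ge\|b_a\|^2/13 .
$$

Summing and taking the supremum proves the bound. ∎

#### A.2 Proof of Theorem 1: Upper Bound

This part does not use that $\Theta$ is closed. If $N=0$, then $\Theta$ is a single point by Lemma 1, so assume $N>0$.

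We bound the Bayes risk of an arbitrary finitely supported prior. Lemma 2 shows that uncertain coordinates which are only weakly tied to one another generate many bumps. Lemma 3 deduces that a distribution with much uncertainty must have large groups of coordinates that move together. The data resolve such groups quickly.

**Lemma 2.** *Let $P$ be a finitely supported distribution on $\Theta$, let $0<p\le1/2$, and let $\kappa\ge1$ be an integer. For each $j$ in a set $I$ of coordinates, let $T_j$ be an interval of length $\omega_j>0$ such that*

$$
2^{-1/\kappa}p<P(\theta_j>t)\le p\qquad(t\in T_j).
$$

*Let $A_j$ be the largest of the events $\{\theta_j>t\}$, $t\in T_j$. Write $i\sim j$ if $P(A_i\cap A_j)>2^{-4/\kappa}p$. Suppose that $\Lambda\ge1$ and*

$$
\sum_{j\in I:\,j\sim i}\omega_j^2\le\Lambda\qquad(i\in I).
$$

*Then $\sum_{j\in I}\omega_j^2\le\Lambda N^*$, where $N^*=C_0N\log^2(2+N)$ and $C_0$ is absolute.*

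*Proof.* Put $V=\sum_{j\in I}\omega_j^2$. Let $J$ be the least integer with $J\ge5$ and $2^J\ge V/\Lambda$, and put $\nu=\kappa J$. Choose $k$ uniformly from $\{0,\dots,J\}$ and set $M=2^k\lceil p^{-\nu}\rceil$.

Draw $M$ independent groups, each consisting of $\nu$ independent samples from $P$. Let $v^a\in\Theta$ be the coordinatewise minimum of group $a$, and form the bump system of Lemma 1.

For $j\in I$, let $\gamma_j\le\omega_j$ be the length of the set of $t\in T_j$ such that $v^a_j>t$ for exactly one $a$. If $\gamma_j>0$, this group does not depend on $t$. Call it $a(j)$. The $j$th entry of $b_{a(j)}$ is then at least $\gamma_j$.

*The gaps $\gamma_j$ are large on average.* Fix $t\in T_j$ and put $q=P(\theta_j>t)^\nu$. Then $2^{-J}p^\nu<q\le p^\nu\le1/2$, so some value of $k$ gives $1\le Mq\le2$. For that value, the probability that exactly one $v_j^a$ exceeds $t$ is

$$
Mq(1-q)^{M-1}\ge(1-q)^{2/q}\ge1/16 .
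$$

Integrating over $t$ gives

$$
\mathrm E\gamma_j\ge\frac{\omega_j}{16(J+1)}. \tag{6}
$$

*Unrelated coordinates rarely share a bump.* Let $E_{ij}$ be the event that some group has all its samples in $A_i\cap A_j$. This event occurs whenever $\gamma_i,\gamma_j>0$ and $a(i)=a(j)$. If $i\not\sim j$, then

$$
\mathrm P(E_{ij})\le2^{J+1}p^{-\nu}\,(2^{-4/\kappa}p)^\nu=2^{1-3J}.
$$

Put $Z_i=\sum_{j\in I:\,j\not\sim i}\omega_j^2\mathbf 1_{E_{ij}}$. Markov's inequality and $J\geq5$ give

$$
\mathrm P(Z_i>\Lambda)\le2^{1-2J}\le\frac1{32(J+1)} .
$$

By (6), the variable $\tilde\gamma_i=\gamma_i\mathbf 1\{Z_i\le\Lambda\}$ therefore satisfies $\mathrm E\tilde\gamma_i\ge\omega_i/\{32(J+1)\}$.

*Counting.* Let $S_a=\sum_{j:\,a(j)=a}\tilde\gamma_j^2$, so that $S_a\le\|b_a\|^2$. If $S_a>0$, choose $i$ with $a(i)=a$ and $\tilde\gamma_i>0$. Splitting the sum according to whether $j\sim i$ gives $S_a\le\Lambda+Z_i\le2\Lambda$. Thus $\min\{1,\|b_a\|^2\}\ge S_a/(2\Lambda)$ for every $a$.

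Summing over $a$, taking expectations and using Jensen's inequality,

$$
N\ge\frac1{2\Lambda}\sum_{j\in I}(\mathrm E\tilde\gamma_j)^2\ge\frac{V}{2048\,\Lambda\,(J+1)^2}.
$$

So $r=V/\Lambda$ satisfies $r\le CN\log^2(2+r)$. Since $\log^2(2+r)\le C\sqrt{2+r}$, we get $2+r\le C(2+N)^2$. Substituting this in the logarithm proves the lemma. ∎

We next define a measure of uncertainty. For a finitely supported distribution $P$ and $s<t$, put

$$
\rho_j(s,t)=\sqrt{P(\theta_j\le s)\,P(\theta_j>t)},
$$

and define

$$
\Psi(P)=\sum_{j}\iint_{s<t}\rho_j(s,t)\,ds\,dt,
$$

$$
D(P)=\sum_j\iint_{s<t}\rho_j(s,t)\,\big\|\mathrm E_P[\theta\mid\theta_j>t]-\mathrm E_P[\theta\mid\theta_j\le s]\big\|^2\,ds\,dt .
$$

The integrands are zero where $\rho_j=0$. Both functionals are unchanged when $\theta$ is replaced by $-\theta$. Hoeffding's identity $\operatorname{Var}\theta_j=2\iint_{s<t}\rho_j^2$ gives

$$
\sum_j\operatorname{Var}_P\theta_j\le2\Psi(P). \tag{7}
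$$

**Lemma 3.** *Every finitely supported distribution $P$ on $\Theta$ satisfies*

$$
\Psi(P)\le C\left\{N^*+\sqrt{N^*D(P)}\right\}.
$$

*Proof.* We disregard coordinates that are constant under $P$, since they contribute nothing to $\Psi$.

*Step 1: a dominant scale for each coordinate.* For $k\ge1$, define the intervals

$$
T^+_{jk}=\{t:2^{-k-1}<P(\theta_j>t)\le2^{-k}\},\qquad T^-_{jk}=\{t:2^{-k-1}<P(\theta_j<t)\le2^{-k}\}.
$$

Apart from finitely many points, they cover the convex hull of the support of $\theta_j$. Choose the sign and the index $l=l(j)$ that maximize $2^{-l/5}|T^\pm_{jl}|$. Let $\Delta_j$ be the length of the chosen interval. Then

$$
|T^\pm_{jk}|\le2^{(k-l)/5}\Delta_j\qquad\text{for both signs and all }k. \tag{8}
$$

Put $f_j(t)=P(\theta_j\le t)P(\theta_j>t)$. For $s<t$ we have $\rho_j(s,t)^2\le\min\{f_j(s),f_j(t)\}$. Also $f_j\le2^{-k}$ almost everywhere on $T_{jk}^\pm$. Hence

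$$
\iint_{s<t}\rho_j\le\left(\int f_j^{1/4}\right)^2\le\left(2\sum_{k\ge1}2^{-k/4}\,2^{(k-l)/5}\Delta_j\right)^2\le C\,2^{-2l/5}\Delta_j^2. \tag{9}
$$

For any event $E$,

$$
\operatorname{Cov}(\theta_j,\mathbf 1_E)=\int\operatorname{Cov}(\mathbf 1\{\theta_j>t\},\mathbf 1_E)\,dt. \tag{10}
$$

The integrand is bounded in absolute value by each of $P(E)$, $P(\theta_j>t)$ and $P(\theta_j\le t)$. So if $P(E)\le\epsilon2^{-l}$, then (8) gives

$$
|\operatorname{Cov}(\theta_j,\mathbf 1_E)|\le2^{1-l}\Delta_j\sum_{r\in\mathbb Z}2^{r/5}\min\{\epsilon,2^{-r}\}\le C_1\epsilon^{4/5}\,2^{-l}\Delta_j. \tag{11}
$$

Fix an integer $\kappa$ with $2C_1(5/\kappa)^{4/5}\le1/8$. It is an absolute constant.

*Step 2: types.* Divide $(2^{-l-1},2^{-l}]$ into $\kappa$ ranges of the form $(2^{-1/\kappa}p,p]$. This divides the chosen interval of coordinate $j$ into $\kappa$ pieces. Let $T_j$ be the longest piece. Its length satisfies $\Delta_j/\kappa\le\omega_j\le\Delta_j$.

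The sign, $l$ and $p$ together form the *type* of $j$. There are $2\kappa$ types for each $l$.

Let $I$ be the set of coordinates of one type. By reflection we may assume that the sign is $+$. Define $A_j$ and $\sim$ as in Lemma 2, and put

$$
V_I=\sum_{j\in I}\omega_j^2,\qquad M_i=\sum_{j\in I:\,j\sim i}\omega_j^2 .
$$

*Step 3: related coordinates move together.* Nested events with probabilities $q\le q'$ have covariance $q(1-q')\ge0$. Apply (10) with $E=A_j$ and keep only $t\in T^+_{jl}$. This gives

$$
\operatorname{Cov}(\theta_j,\mathbf 1_{A_j})\ge2^{-l}\Delta_j/4 .
$$

Let $j\sim i$, let $t\in T_i$, and put $A=\{\theta_i>t\}\subset A_i$. Then $P(A_i\setminus A)\le p/\kappa$, and both $P(A_i\setminus A_j)$ and $P(A_j\setminus A_i)$ are at most $4p/\kappa$. So $A\setminus A_j$ and $A_j\setminus A$ each have probability at most $(5/\kappa)2^{-l}$. By (11) and the choice of $\kappa$,

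$$
\operatorname{Cov}(\theta_j,\mathbf 1\{\theta_i>t\})\ge2^{-l}\Delta_j/8\qquad(t\in T_i).
$$

For $s<t$ in $T_i$, it follows that

$$
\mathrm E[\theta_j\mid\theta_i>t]\ge\mathrm E\theta_j+\omega_j/8,\qquad\mathrm E[\theta_j\mid\theta_i\le s]\le\mathrm E\theta_j .
$$

These pairs $(s,t)$ fill an area $\omega_i^2/2$, and on them $\rho_i\ge2^{-l/2-1}$. Therefore

$$
D(P)\ge2^{-l/2-8}\sum_{i\in I}\omega_i^2M_i. \tag{12}
$$

*Step 4: summation.* Suppose that $V_I>2N^*$. Apply Lemma 2 with $\Lambda=V_I/(2N^*)$ to the set $\{i\in I:M_i\le\Lambda\}$. These coordinates account for at most half of $V_I$. Hence

$$
\sum_{i\in I}\omega_i^2M_i\ge\frac{\Lambda V_I}2=\frac{V_I^2}{4N^*}.
$$

Together with (12), this shows that in all cases

$$
V_I\le2N^*+2^{l/4+5}\sqrt{N^*D(P)} .
$$

Now sum (9) over all types:

$$
\Psi(P)\le C\kappa^3\sum_{l\ge1}2^{-2l/5}\left\{N^*+2^{l/4}\sqrt{N^*D(P)}\right\}.
$$

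The series converges because $2/5>1/4$. ∎

**The Bayes risk.** Let $\pi$ be a finitely supported prior on $\Theta$. Observe $Y_r=r\theta+W_r$ for $0\le r\le1$, where $W$ is a standard Brownian motion in $\mathbb R^n$. For a set $A$, put

$$
F_A(r)=\sum_{\theta\in A}\pi(\theta)\exp\left\{\langle\theta,Y_r\rangle-r\|\theta\|^2/2\right\}.
$$

The posterior at time $r$ is $\pi_r(A)=F_A(r)/F_\Theta(r)$. At time one it is the posterior of the original experiment, with $y=Y_1$.

Under Wiener measure, $dF_A=F_A\langle\mu_A,dY\rangle$, where $\mu_A=\mathrm E_{\pi_r}[\theta\mid A]$. For sets $A,A'$ of positive prior probability, Itô's formula gives

$$
d\sqrt{F_AF_{A'}}=\sqrt{F_AF_{A'}}\left\{\tfrac12\langle\mu_A+\mu_{A'},dY\rangle-\tfrac18\|\mu_A-\mu_{A'}\|^2\,dr\right\}.
$$

The conditional means are bounded, so the stochastic integral is a martingale. The marginal law of the path up to time $r$ has density $F_\Theta(r)$ with respect to Wiener measure. Under that law, therefore,

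$$
\frac d{dr}\mathrm E\sqrt{\pi_r(A)\pi_r(A')}=-\frac18\,\mathrm E\left[\sqrt{\pi_r(A)\pi_r(A')}\;\|\mu_A-\mu_{A'}\|^2\right].
$$

The functional $\Psi(\pi_r)$ is a fixed finite linear combination of such square roots. Thus $\psi(r)=\mathrm E\Psi(\pi_r)$ satisfies $\psi'=-\mathrm ED(\pi_r)/8\le0$. Lemma 3 and Jensen's inequality give

$$
\psi\le C_2\left\{N^*+\sqrt{N^*|\psi'|}\right\}.
$$

If $\psi(1)>2C_2N^*$, then $\psi\le2C_2\sqrt{N^*|\psi'|}$ throughout $[0,1]$. This says that $(1/\psi)'\ge1/(4C_2^2N^*)$, and so $\psi(1)\le4C_2^2N^*$. In either case, (7) shows that the Bayes risk for the loss $\|\hat\theta-\theta\|^2$ is at most $C_3N^*$, with $C_3$ absolute.

**From Bayes risk to minimax risk.** On a finite parameter set, the minimax risk equals the largest Bayes risk. Fix $\theta_0\in\Theta$, and for $\theta\in\Theta$ let

$$
\mathcal D_\theta=\left\{\hat\theta\in L^2(\mathrm P_{\theta_0};\mathbb R^n):\ \mathrm E_\theta\|\hat\theta-\theta\|^2\le2C_3N^*\right\}.
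$$

Any finitely many of these sets have a common point, as one sees by adding $\theta_0$ to the finite parameter set. Each set is convex, and it is closed by Fatou's lemma, so it is weakly closed. The set $\mathcal D_{\theta_0}$ is a ball, so it is weakly compact. Hence all the sets have a common point, which is the required estimator. ∎

#### A.3 Proof of Theorem 2

Let $q$ be a large integer, $d=\lceil e^q\rceil$ and $\Omega=(0,1)^d$. Impose $\sum_j|\partial_jg|\le1$, which says that $g$ is 1-Lipschitz for the maximum norm. Take as design the centres of the $n=q^d$ cubic cells of side $1/q$, and let $\sigma^2=n/q$. Then $\Theta$ is the set of 1-Lipschitz vectors on the design.

*The risk is large.* The $d$ centred coordinate functions belong to the model. They are orthogonal on the design, and their squared norms lie between $n/16$ and $n/12$. Their squared mutual distances are thus at least $n/8$, and their Kullback–Leibler divergences from the zero function are at most $q/24$.

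By Fano's inequality, any test among them has average error probability at least $1-(q/24+\log2)/\log d\ge1/2$. Hence

$$
R(\Theta)\ge\frac1{64}=\frac{\sigma^2}{n}\cdot\frac q{64}. \tag{13}
$$

*The bumps are small.* A nonzero bump $b$ is a difference of two elements of $\Theta$, so it is 2-Lipschitz. Suppose that its support contains a fraction $\beta<1$ of the design. For $\epsilon>0$, let $A_\epsilon$ be the union of the cells at whose centres $b>2\epsilon+2/q$. This set is empty for $\epsilon\ge1$.

For $\epsilon<1$, each point of $(1-\epsilon)A_\epsilon+\epsilon[0,1]^d$ is within $\epsilon$ of $A_\epsilon$ in the maximum norm. It therefore lies in a cell at whose centre $b>0$. The Brunn–Minkowski inequality

$$
|(1-\epsilon)A+\epsilon A'|\ge|A|^{1-\epsilon}|A'|^\epsilon
$$

now gives $|A_\epsilon|\le\beta^{1/(1-\epsilon)}\le\beta^{1+\epsilon}$. Consequently

$$
\frac{\|b\|^2}n\le2\int_0^\infty8\epsilon\,\beta^{1+\epsilon}\,d\epsilon+\frac{8\beta}{q^2}=\frac{16\beta}{\log^2(1/\beta)}+\frac{8\beta}{q^2}.
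$$

In a bump system the fractions $\beta$ sum to at most one. At most $\sqrt q$ of them exceed $q^{-1/2}$. Thus

$$
N\le\sqrt q+\frac{64q}{\log^2q}+\frac8q\le\frac{Cq}{\log^2q}.
$$

With (13), this proves the stated inequality. Theorem 1 and (13) also show that $N\to\infty$.

*Three covariates suffice.* Let $\varrho_{ij}$ be the maximum-norm distances between the design points above. Choose $x_1',\dots,x_n'\in\mathbb R^3$ with no four coplanar, so that the segments joining them meet only at endpoints. Let $\Omega$ be a sufficiently thin neighbourhood of these segments.

Require $\|\nabla g\|\le3\varrho_{ij}/\|x_i'-x_j'\|$ on the cylinder around the middle third of segment $ij$, and $\nabla g=0$ elsewhere. The attainable vectors are exactly those with $|\theta_i-\theta_j|\le\varrho_{ij}$ for all $i,j$. This is the same set $\Theta$. ∎

#### A.4 Proof of Theorem 3

For $0\le k\le\lceil\log_2n\rceil$, let $\Theta^{(k)}$ be the union of those $\Theta_\delta$ with $N_\delta\le2^k$. Omit the empty ones. Each union is nested and each bump system is finite, so $\Theta^{(k)}$ is a lattice with $N(\Theta^{(k)})\le2^k$.

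We use the standard duplication of a Gaussian observation. If $\zeta\sim\mathcal N(0,I)$ is independent of $y$, then $y'=y+\zeta$ and $y''=y-\zeta$ are independent $\mathcal N(\theta,2I)$. Raising the noise level does not increase $N$. So Section A.2 provides estimators $\hat\theta_k(y')$ with

$$
\sup_{\theta\in\Theta^{(k)}}\mathrm E\|\hat\theta_k-\theta\|^2\le C2^k(k+1)^2 .
$$

Let $\hat k$ minimize $\|y''-\hat\theta_k\|^2+8k$. Put $e_k=\hat\theta_k-\theta$ and $X_k=2\langle y''-\theta,e_k\rangle-\|e_k\|^2/2$. For every $k$, the definition of $\hat k$ gives

$$
\tfrac12\|e_{\hat k}\|^2\le\|e_k\|^2-2\langle y''-\theta,e_k\rangle+8k+\max_j(X_j-8j).
$$

Conditionally on $y'$, each $e^{X_j/8}$ has mean one. The maximum therefore has expectation at most $8\log\sum_{j\ge0}e^{-j}<4$, and

$$
\mathrm E\|e_{\hat k}\|^2\le2\,\mathrm E\|e_k\|^2+16k+8 .
$$

For $\theta\in\Theta_\delta$, choose the least $k\ge0$ with $N_\delta\le2^k$. This gives the stated bound for $\hat\theta_{\hat k}$. Averaging over $\zeta$ gives a nonrandomized estimator $\tilde\theta$ with no larger risk. ∎

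#### A.5 Proof of Theorem 4

Write $H_n=\sum_{k\le n}1/k$, so that $H_n\le1+\log n$ and $H_n\le2\sqrt n$.

**Lemma 4.** *Let $v^0,v^1,\dots,v^n\in\Theta$, with $v^a\ge v^0$ for all $a$. For some nonempty $S\subset\{1,\dots,n\}$, the bump system that Lemma 1 forms from $v^0$ and $(v^a)_{a\in S}$ satisfies*

$$
\Big\|\sum_{a\in S}b_a\Big\|\ge\frac1{H_n}\Big\|\bigvee_{a\le n}v^a-v^0\Big\| .
$$

*This system lies in $[v^0,\bigvee_av^a]$, and $b_a\le v^a-v^0$.*

*Proof.* Put $Q(S)=v^0\vee\bigvee_{a\in S}v^a$. The sum of the bumps formed from $S$ is

$$
G(S)=\sum_{a\in S}\{Q(S)-Q(S\setminus\{a\})\}.
$$

If $S_k$ is a uniformly random subset of size $k$, then $\mathrm EG(S_k)=k\{\mathrm EQ(S_k)-\mathrm EQ(S_{k-1})\}$. Hence

$$
\bigvee_av^a-v^0=\sum_{k=1}^n\frac{\mathrm EG(S_k)}k .
$$

The triangle inequality gives the first claim. The other claims hold because the base of the system is at least $v^0$. ∎

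*Coverage.* With probability at least $1-\alpha$,

$$
|\langle k_{zw},\varepsilon\rangle|\le\tau\|k_{zw}\|\qquad\text{for all }z,w. \tag{14}
$$

Work on this event. If $z=(i,t)$ and $t\le\theta_i$, then $\underline g_z\le\theta$, so $z$ qualifies in the first line of (3). Thus $\hat U\ge\theta$.

*A nonrandom envelope.* If $\overline g_w\ge\theta$, then $\langle k_{zw},\theta-\underline g_z\rangle\le-\|k_{zw}\|^2$. By (14), every qualifying node $z$ therefore satisfies

$$
\|k_{zw}\|\le2\tau\qquad\text{for all }w\text{ with }\overline g_w\ge\theta. \tag{15}
$$

Condition (15) does not involve the data. For each $a\le n$, let $z_a$ be the highest node over $x_a$ that satisfies it. Put $v^a=\theta\vee\underline g_{z_a}$ and $U=\bigvee_av^a$. Then $\hat U\le U+\eta$ on the event (14).

*First extraction of bumps.* Apply Lemma 4 with $v^0=\theta$. It gives a bump system $(u;(b_a))$ in $\Theta\cap[\theta,U]$ with

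$$
\|U-\theta\|\le H_n\Big\|\sum_ab_a\Big\|. \tag{16}
$$

On the support of $b_a$ we have $u+b_a=\underline g_{z_a}$. These bumps may be large, so we break them up.

*Second extraction.* Fix $a$ and put $\bar u=u+b_a$. For each $j\le n$, let $w_j=(j,t_j)$, where $t_j$ is $u_j$ rounded up to a multiple of $\eta$. Then $\overline g_{w_j}\ge u\ge\theta$. The vector $c^j=\bar u\wedge\overline g_{w_j}$ belongs to $\Theta\cap[u,\bar u]$, and

$$
0\le\bar u-c^j\le k_{z_aw_j},\qquad(\bar u-c^j)_j\ge\big((b_a)_j-\eta\big)_+ .
$$

Apply Lemma 4 in $-\Theta$ to $-\bar u,-c^1,\dots,-c^n$, and reflect back. The result is a bump system in $\Theta\cap[u,u+b_a]$. By (15), each of its bumps has norm at most $2\tau$. Their sum has norm at least $\|(b_a-\eta)_+\|/H_n$.

For different $a$, these systems differ from $u$ on disjoint sets of coordinates. Taking maxima combines them into one bump system in $\Theta\cap[\theta,U]$.

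Since $2\tau\ge1$, a bump $b$ of norm at most $2\tau$ satisfies $\|b\|^2\le4\tau^2\min\{1,\|b\|^2\}$. Therefore

$$
\Big\|\sum_ab_a\Big\|-\eta\sqrt n\le\Big(\sum_a\|(b_a-\eta)_+\|^2\Big)^{1/2}\le2\tau H_n\sqrt{N(\Theta\cap[\theta,U])}.
$$

Combining this with (16) and $H_n\eta\sqrt n\le2$ gives

$$
\|U-\theta\|\le2+2\tau H_n^2\sqrt{N(\Theta\cap[\theta,U])}.
$$

The reflected argument produces $L$, with $L-\eta\le\hat L\le\theta$ on the same event (14). Adding the two bounds proves (4).

*Risk.* Under (II), the set $\Theta\cap[L,U]$ is a connected lattice, because it is the image of $\Theta$ under $v\mapsto L\vee(v\wedge U)$. Theorem 1 gives

$$
N(\Theta\cap[L,U])\le13\,nR(\Theta\cap[L,U]).
$$

On the event (14) we have $\|\hat g-\theta\|\le\|U-L\|+2$. Its complement contributes at most $4nB^2\alpha=2$ to $\mathrm E\|\hat g-\theta\|^2$. Since $\tau^2\le C\log(2nB)$, inequality (5) follows from (4). ∎

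#### A.6 Proof of Proposition 5

*Linear transport.* The model contains $f(x-s)$ for every periodic Lipschitz $f$ with $|f|\le1$. The design values of $x-s$ are almost surely distinct modulo one. So $\Theta=[-1,1]^n$ and $N=n$.

*The design.* For the other rows we use the relative deviation inequality for Vapnik–Chervonenkis classes [3]. It implies that, with probability tending to one, every parallelogram of diameter at most $1/2$ and area at least $n^{-0.7}$ contains at least half its expected number of design points. Work on this event. Put $h=n^{-1/4}$ for exponential growth and $h=n^{-1/5}$ for the Burgers equation.

*Lower bounds on $N$.* Tile the torus by rectangles with sides of order $h\times h$ in the first case and $h\times h^2$ in the second. In each rectangle place a rescaled copy of a fixed smooth bump, of height $ch$. For small $c$, every sum of these bumps satisfies the constraint. Their squared norms on the design are at least of order $nh^4=1$ and $nh^5=1$, respectively. Hence $N$ is at least of order $h^{-2}=n^{1/2}$ and $h^{-3}=n^{3/5}$.

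*Upper bounds on $N$.* Both models are connected: the first is convex, and the second contains all constants in $[-1,1]$. By Section A.1 we need only consider bumps of norm at most one.

It suffices to show that two functions in the model whose design vectors are within distance 2 differ by at most $Ch$ everywhere. Indeed, every bump of norm at most one then has entries at most $Ch$, also after taking the closure. This gives $N\le Cnh^2$, which is the required order in both cases.

For exponential growth, all functions in the model are $(1+\|\lambda\|)$-Lipschitz. For large $C$, a difference above $Ch$ at one point stays above $3h$ on a square of side $h$. The squared distance on the design is then at least $9h^2\cdot nh^2/2>4$.

For the Burgers equation we use characteristics, following Dafermos [4]. Lift $g$ to $\mathbb R^2$ and solve $X'(s)=g(s,X(s))$. The flow is locally bi-Lipschitz. So the constraint shows that $X'$ is 1-Lipschitz along almost every characteristic, and by continuity along every one.

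The horizontal distance $Y$ between two distinct characteristics is positive on all of $\mathbb R$ and has a 2-Lipschitz derivative. Hence $(Y')^2\le4Y$, that is,

$$
|g(s,x)-g(s,x')|\le2|x-x'|^{1/2}.
$$

Suppose that $u$ and $v$ are in the model and differ by $\epsilon\ge100h$ at $(s_0,x_0)$. Consider the parallelogram

$$
|s-s_0|\le h,\qquad|x-x_0-u(s_0,x_0)(s-s_0)|\le h^2 .
$$

Each of its points is within horizontal distance $1.5h^2+\epsilon h$ of the characteristic of $u$ through $(s_0,x_0)$, and likewise for $v$. On the parallelogram, each function therefore differs from its value at $(s_0,x_0)$ by at most

$$
h+2\sqrt{1.5h^2+\epsilon h}<\epsilon/4 .
$$

Thus $|u-v|\ge50h$ on a parallelogram of area $4h^3$. The squared distance on the design is at least $5000\,nh^5>4$, as required. ∎
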